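# Exact expansions in the Jacobi-Davidson method: a short proof and a correction of the Krylov subspace criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Genseberger and Sleijpen describes the search subspaces on which a family of Jacobi-Davidson correction equations, solved exactly, offers only one direction for expansion. We give a short proof under their standing assumptions: the residual is non-zero, and the shifted matrix, compressed to the orthogonal complement of the search subspace, is non-singular.

The theorem holds without further assumptions if a Krylov subspace is taken to be a subspace that is invariant up to one direction. This is the characterization that its authors use. With the usual definition of a Krylov subspace the theorem has exceptions, as two examples show. We prove that it holds with this definition too if the search subspace contains no eigenvector and the Ritz value is not an eigenvalue.

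**Keywords:** Eigenvalue problems, Jacobi-Davidson method, correction equation, Krylov subspace

**AMS subject classification:** 65F15

## 1 Introduction

Subspace methods approximate solutions of an eigenvalue problem

$$Ax=\lambda x,\qquad A\in\mathbb C^{n\times n}, \tag{1}$$

from a search subspace $\mathcal V$ that grows as the computation proceeds. Let $(\theta,u)$ be a Ritz pair: $u\in\mathcal V$, $\|u\|=1$, and the residual $r\equiv Au-\theta u$ is orthogonal to $\mathcal V$. The Jacobi-Davidson method (JD) of Sleijpen and Van der Vorst [8] adds to $\mathcal V$ a solution $t_{\rm JD}$ of

$$(I-uu^*)(A-\theta I)(I-uu^*)\,t=-r. \tag{2}$$

Let $P$ be the orthogonal projector onto $\mathcal V^\perp$. Genseberger and Sleijpen [3] studied a variant (JDV) that adds the solution $t_{\rm JDV}\perp\mathcal V$ of

$$P(A-\theta I)P\,t=-r. \tag{3}$$

They compared the two methods by means of the "in between" equation

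$$P(A-\theta I)(I-uu^*)\,t=-r. \tag{4}$$

Their main theorem [3, Th. 1] assumes that $r\ne0$ and that the operator in (3) is non-singular on $\mathcal V^\perp$. It asserts that $\mathcal V$ is a Krylov subspace if and only if all solutions of (4) lie in $\operatorname{span}(\mathcal V,t_{\rm JDV})$, and that $\operatorname{span}(\mathcal V,t_{\rm JD})$ is then a Krylov subspace as well.

The proof in [3] has five ingredients:

- a lemma, proved by Householder reduction to Hessenberg form;
- an explicit formula for $t_{\rm JD}$;
- an auxiliary criterion, involving a free scalar, for two expansions to be equal;
- a dimension count in the kernel of the operator in (4);
- a polynomial representation of the expanded subspace.

We know of no other proof. Later work on (3) has other aims. Wu and Pang [10] analyse solvability and stagnation, and Huang [5] obtains a practical method by projecting against a cluster of Ritz vectors only.

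The statement needs some care. Lemma 1 of [3] identifies the Krylov subspaces with the subspaces that $A$ maps into themselves up to one extra direction. We call the latter *weak* Krylov subspaces. The two classes are not quite the same, and with the usual definition the theorem is false as printed. We therefore treat both readings, under the two assumptions of [3].

- For weak Krylov subspaces we prove the whole theorem with no additional assumption (Th. 1). The proof takes one equation and one inclusion, and uses none of the five ingredients above.
- For Krylov subspaces in the usual sense we prove it when $\mathcal V$ contains no eigenvector of $A$ and $\theta$ is not an eigenvalue of $A$ (Th. 2). Neither condition can be dropped. The second is tacit in [3], where $(A-\theta I)^{-1}$ is used.

From [3, (14)–(15)] we keep the splitting of $t$ along $\mathcal V$ and $\mathcal V^\perp$. The gain comes from two observations. First, the component of $t$ in $\mathcal V$ can be prescribed freely, so the equivalence can be read off one vector at a time. Second, $A-\theta I$ maps the expanded subspace into $\operatorname{span}(\mathcal V,r)$, so the correction never has to be computed.

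We fix the setting in §2 and present the two exceptions in §3. The proofs, which rely on no cited result, are in §4. Numbered items of [3] refer to the revised preprint.

## 2 The framework

### 2.1 The correction equations

Put $m\equiv\dim\mathcal V$ and $B\equiv A-\theta I$. As in [3, §4.1], we assume throughout that

$$r\neq0\qquad\text{and}\qquad C:\mathcal V^\perp\to\mathcal V^\perp,\quad Cw\equiv PBw,\quad\text{is non-singular.}$$

Then $Ct_{\rm JDV}=-r$. Since $Bu=r\notin\mathcal V$, the subspace $\mathcal V$ is not invariant, and

$$\mathcal V^+\equiv\operatorname{span}(\mathcal V,r)$$

has dimension $m+1$.

Multiplying (2) by $P$ shows that every solution of (2) solves (4). Adding a multiple of $u$ to $t$ affects neither (4) nor $\operatorname{span}(\mathcal V,t)$. We may therefore take $t\perp u$, and (4) becomes

$$PBt=-r,\qquad t\perp u. \tag{5}$$

### 2.2 Two notions of Krylov subspace

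A *Krylov subspace* is a subspace of the form $\mathcal K_k(v)\equiv\operatorname{span}(v,Av,\dots,A^{k-1}v)$. A subspace $\mathcal U$ is a *weak Krylov subspace* if

$$A\,\mathcal U\subset\operatorname{span}(\mathcal U,f)\quad\text{for some vector } f.$$

We may choose $f\perp\mathcal U$, and we may replace $A$ by $B$ in this definition. This is property (b) of [3, Lemma 1]. It is also the relation underlying Stewart's Krylov decompositions [9]. Every Krylov subspace is a weak one: take $f=A^kv$.

We need two familiar facts.

**(K1)** *If $v,Av,\dots,A^kv$ are linearly dependent, then $\mathcal K_k(v)$ is invariant.* Indeed, some $A^jv$ with $j\le k$ is a combination of its predecessors, and multiplication by $A^{k-j}$ gives $A^kv\in\mathcal K_k(v)$.

**(K2)** *A Krylov subspace that contains an eigenvector of $A$ is invariant.* Indeed, an eigenvector $p(A)v$ with $\deg p<k$ gives the non-trivial relation $(A-\lambda I)p(A)v=0$, and (K1) applies.

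## 3 Two exceptions

Both examples use

$$A=\begin{pmatrix}1&0&0&0\\0&0&1&0\\0&1&0&1\\0&0&1&\alpha\end{pmatrix},\qquad u=e_2,\quad\theta=0,\quad r=e_3.$$

We take $\mathcal V=\operatorname{span}(e_1,e_2)$ or $\mathcal V=\operatorname{span}(e_2)$. For either choice, the operators in (2) and (3) are non-singular on $u^\perp$ and $\mathcal V^\perp$, respectively. Since $A(\alpha e_3-e_4)=\alpha u-r$, we have

$$t_{\rm JD}=t_{\rm JDV}=\alpha e_3-e_4 .$$

### 3.1 An eigenvector in the search subspace

Let $\alpha=1$ and $\mathcal V=\operatorname{span}(e_1,e_2)$. Then $A-\theta I$ is non-singular. The solutions of (4) form the set $t_{\rm JDV}+\mathcal V$, so they all give the same expansion.

Both $\mathcal V$ and $\operatorname{span}(\mathcal V,t_{\rm JD})$ contain the eigenvector $e_1$, and neither contains $Ae_2=e_3$. By (K2), neither is a Krylov subspace.

As $\mathcal V$ is a weak Krylov subspace, this example also contradicts [3, Lemma 1]. The Hessenberg matrix in the proof of that lemma may have a zero on its subdiagonal.

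### 3.2 A Ritz value that is an eigenvalue

Let $\alpha=0$ and let $\mathcal V$ be the Krylov subspace $\operatorname{span}(e_2)$. The expanded subspace $\operatorname{span}(e_2,e_4)$ contains the eigenvector $e_2-e_4$, with eigenvalue $\theta=0$. It does not contain $Ae_2$. By (K2), it is not a Krylov subspace.

## 4 Exact expansion of the search subspace

### 4.1 Expanding a weak Krylov subspace

**THEOREM 1** *Under the assumptions of §2.1, the properties*

(a) *$\mathcal V$ is a weak Krylov subspace,*

(b) *$\operatorname{span}(\mathcal V,t)\subset\operatorname{span}(\mathcal V,t_{\rm JDV})$ for every solution $t$ of (4),*

(c) *$\operatorname{span}(\mathcal V,t)$ is a weak Krylov subspace for every solution $t$ of (4), in particular for $t=t_{\rm JD}$,*

*satisfy* (a) ⇔ (b) ⇒ (c).

*Proof.* Since $Bu=r\notin\mathcal V$, property (a) says that $B\mathcal V\subset\mathcal V^+$.

"(a) ⇔ (b)": Write $t=s+w$ with $s\in\mathcal V$, $s\perp u$, and $w\perp\mathcal V$. Then (5) reads

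$$Cw=-r-PBs .$$

As $C$ is non-singular, every such $s$ occurs in a solution $t$. For that solution, $Ct_{\rm JDV}=-r$ gives

$$t\in\operatorname{span}(\mathcal V,t_{\rm JDV})\iff w\in\operatorname{span}(t_{\rm JDV})\iff Cw\in\operatorname{span}(r)\iff Bs\in\mathcal V^+ .$$

The vectors $s$ together with $u$ span $\mathcal V$, and $Bu\in\mathcal V^+$. Hence (b) also says that $B\mathcal V\subset\mathcal V^+$.

"(a) ⇒ (c)": By (5), $Bt+r\in\mathcal V$. Together with $B\mathcal V\subset\mathcal V^+$, this gives

$$B\operatorname{span}(\mathcal V,t)\subset\operatorname{span}(\mathcal V,r), \tag{6}$$

which proves (c) with $f=r$. □

### 4.2 Expanding a Krylov subspace

To pass to the usual definition, we need a valid form of [3, Lemma 1]. The following one is a version of the eigenvector test for observability [4]. The choice of $v$ in its proof is the one used for canonical forms in linear systems theory (cf. [6]).

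**LEMMA 1** *A weak Krylov subspace that contains no eigenvector of $A$ is a Krylov subspace.*

*Proof.* Let $A\,\mathcal U\subset\operatorname{span}(\mathcal U,f)$ with $f\perp\mathcal U$ and $k\equiv\dim\mathcal U\geq1$. The $k-1$ homogeneous equations

$$f^*A^jv=0\qquad(0<j<k)$$

have a solution $v\ne0$ in $\mathcal U$. If $0<j<k$ and $A^{j-1}v\in\mathcal U$, then $A^jv$ lies in $\operatorname{span}(\mathcal U,f)$ and is orthogonal to $f$, so $A^jv\in\mathcal U$. Thus $\mathcal K_k(v)\subset\mathcal U$.

If this inclusion were proper, then $\mathcal K_k(v)$ would be invariant by (K1), and would contain an eigenvector. □

**THEOREM 2** *Under the assumptions of §2.1, the following statements hold.*

(i) *$\mathcal V$ is a Krylov subspace if and only if* (b) *holds and $\mathcal V$ contains no eigenvector of $A$.*

(ii) *If $\mathcal V$ is a Krylov subspace and $\theta$ is not an eigenvalue of $A$, then $\operatorname{span}(\mathcal V,t)$ is a Krylov subspace for every solution $t$ of (4), in particular for $t=t_{\rm JD}$.*

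*Proof.* (i) By Th. 1, (b) means that $\mathcal V$ is a weak Krylov subspace. The "if" part is now Lemma 1. The "only if" part follows from (K2), because $\mathcal V$ is not invariant.

(ii) Let $\mathcal V=\mathcal K_k(v)$, so that $\mathcal V^+=\mathcal K_{k+1}(v)$. If $t\in\mathcal V$, there is nothing to prove. Otherwise both sides of (6) have dimension $m+1$, and

$$\operatorname{span}(\mathcal V,t)=B^{-1}\mathcal K_{k+1}(v)=\mathcal K_{k+1}(B^{-1}v).\qquad\square$$

The generator $B^{-1}v$ also appears in [3]. It reflects the link between exact JD and the rational Krylov method [7], whose subspaces are Krylov subspaces with a modified starting vector (see, e.g., [2]).

This completes the proof of both readings of the theorem. The two extra conditions are not artefacts of the argument. By (i), the first is exactly what "(b) implies that $\mathcal V$ is a Krylov subspace" requires. For the expanded subspace we have the following converse.

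**COROLLARY 1** *Under the assumptions of §2.1, let* (b) *hold, let $t\notin\mathcal V$ solve (4), and suppose that $\operatorname{span}(\mathcal V,t)$ is not invariant. Then $\operatorname{span}(\mathcal V,t)$ is a Krylov subspace if and only if $\mathcal V$ contains no eigenvector of $A$ and $\theta$ is not an eigenvalue of $A$.*

*Proof.* The "if" part is Th. 2. Conversely, if $\operatorname{span}(\mathcal V,t)$ is a Krylov subspace, then by (K2) it contains no eigenvector, and neither does $\mathcal V$.

Suppose that $Bx=0$, and write $x=y+w$ with $y\in\mathcal V$ and $w\perp\mathcal V$. By Th. 1, $Cw=-PBy\in\operatorname{span}(r)$. Hence $x\in\operatorname{span}(\mathcal V,t_{\rm JDV})$. This subspace equals $\operatorname{span}(\mathcal V,t)$, by (b) and $t\notin\mathcal V$. It contains no eigenvector, so $x=0$. □

### 4.3 Starting and restarting

The equivalence of exact JD and exact JDV [3, Cors. 3 and 4] needs only Th. 1. The exceptions of §3 therefore do not affect it.

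**COROLLARY 2** *Let exact JD and exact JDV start from the same weak Krylov subspace, for instance the span of one vector or of some Ritz vectors of a Krylov subspace. Let them select the same Ritz pairs and keep the same Ritz vectors at restarts. Then they generate the same search subspaces as long as the assumptions of §2.1 hold and JD expands.*

*Proof.* If $\mathcal V$ is a weak Krylov subspace and $t_{\rm JD}\notin\mathcal V$, then the inclusion in (b) is an equality for $t=t_{\rm JD}$. By (c), the common expansion is again a weak Krylov subspace.

For Ritz vectors we argue as in [3, Cor. 1]. If $A\mathcal V\subset\operatorname{span}(\mathcal V,f)$ with $f\perp\mathcal V$, then every Ritz residual is a multiple of $f$. Any set of Ritz vectors therefore spans a weak Krylov subspace. The claim follows by induction. □

Brandts and Reis da Silva [1, §2.5.1] discuss what is lost by using (3) when the two expansions differ.

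## 5 Conclusions

Under the assumptions of §2.1, the solutions of the "in between" equation offer a single direction for expansion precisely when the search subspace is invariant up to one direction. Expansion by any of these solutions preserves that property. Both facts follow directly from equation (5).

The same statements hold for Krylov subspaces in the usual sense if the search subspace contains no eigenvector and the Ritz value is not an eigenvalue. Without these conditions they can fail, but exact JD and exact JDV remain equivalent in the setting of Cor. 2.
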